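\documentclass{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\I}{\mathcal I}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\title{Smoothed analysis of best-response algorithms for Nash equilibrium problems with integer variables:\\ a random-mapping bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the relaxation of a mixed-integer Nash equilibrium problem is contractive, best-response algorithms approach a bounded region containing all equilibria. This region may hold exponentially many integer points and no equilibrium. We study what remains of it when the linear costs are perturbed at random, independently across players. Our main result compares the players that stay undecided with the vertices that lead to a cycle in a random mapping.

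For bounded integer programs with arbitrary costs and private constraints, let $P$ be the matrix of interaction strengths, scaled by the noise density and the size of the programs. If $P$ has spectral radius below one, then with probability at least $\det(I-P)$ the equilibrium is unique and every best-response sequence reaches it. This bound is attained.

For $N$ players with scalar variables, diagonally dominant costs and uniform noise of one lattice unit, we obtain two complexity results. For any contraction modulus $\alpha<1$ and individual influences $O(1/N)$, the number of surviving integer points is bounded in probability, uniformly in $N$ and in the ranges of the variables. This bound fails at $\alpha=1$. It allows all equilibria of a purely integer game to be listed in smoothed polynomial time. For purely integer games on any network of degree $\Delta$ with influences at most $1/(800\Delta)$, a description of all pure equilibria and, for quadratic costs, an exact mixed equilibrium are found in expected polynomial time. Without the noise these tasks are NP-hard and PPAD-hard, respectively.
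\end{abstract}

\section{Introduction}

Indivisible decisions, such as switching on a device or ordering a number of lots, turn a Nash equilibrium problem (NEP) into a mixed-integer one (MI-NEP). The guarantees known for convex games are then lost. However weakly the players interact, an equilibrium may fail to exist and best-response (BR) algorithms may cycle. The work closest to ours falls into four groups.
\begin{itemize}
\item \emph{Exact methods.} Branching and cutting methods apply to broad classes of integer games \cite{Sag16,SS,DS}, without polynomial bounds on their running time. BR methods converge in potential games and in games that are supermodular after a change of signs \cite{Sag16,Sag17}.
\item \emph{BR methods under contraction.} Fabiani and Sagratella \cite{FS} prove that if the relaxed BR map is a contraction of modulus $\alpha$, and integer responses stay near relaxed ones, then the iterates approach a region of radius proportional to $1/(1-\alpha)$ that contains every equilibrium. Sankaranarayanan \cite{San} proves that the iterates are eventually trapped in a finite set for a related class of lattice games.
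\item \emph{Games with random payoffs.} Leung \cite{Leung} computes all equilibria of discrete network games by deleting the players who have a dominant action and solving the remaining components. His polynomial bound requires, roughly, that a player have fewer than one neighbor without a dominant action on average. For $\Delta$ neighbors of influence $\alpha/\Delta$ each, this means $\alpha\Delta\lesssim1$. Menzel \cite{Menzel} studies the equilibria of large aggregative games asymptotically.
\item \emph{Smoothed analysis} \cite{ST,BV}. Small perturbations do not make bimatrix games tractable, under standard complexity assumptions \cite{CDT}. Positive results are known for potential games, such as network coordination games \cite{BKM}.
\end{itemize}

The examples in \cite{FS} show that contraction gives neither convergence nor existence in the worst case. That paper leaves for future work the link with existence and uniqueness, and the use of the limiting region for enumeration. We address both questions for games whose linear costs are randomly perturbed. The difficulty is that the perturbation is drawn only once. The iterates depend on it, so a contraction in expectation cannot simply be iterated. Our contributions are the following.
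\begin{itemize}
\item Let each player point to another one with probability equal to the influence of the latter on it, and to nobody with the remaining probability. We bound the uncertainty left by the BR algorithm by the set of players from which the pointers lead to a cycle (Theorems~\ref{th:dom} and~\ref{th:mom}). No symmetry, sparsity or sign condition is needed, and the bounds are attained.
\item For bounded integer programs whose influence matrix $P$ has spectral radius below one, the equilibrium is unique and is reached by every BR sequence with probability at least $\det(I-P)$ (Theorem~\ref{th:ip}).
\item For scalar integer or continuous variables, under the diagonal dominance condition of \cite{FS} and with noise of one lattice unit, the expected width of the limiting region is at most proportional to the largest individual influence (Theorem~\ref{th:lat}).
\item In the same class, for any $\alpha<1$ and influences $O(1/N)$, the number of integer points in the region has a fractional moment that is bounded independently of $N$ (Theorem~\ref{th:dense}). For purely integer games of degree $\Delta$ with influences at most $1/(800\Delta)$, we compute all pure equilibria, and a mixed one if the costs are quadratic, in expected polynomial time (Theorem~\ref{th:deg}). This replaces the requirement $\alpha\Delta\lesssim1$ by $\alpha\lesssim1$. For mixed equilibria the constant cannot be made arbitrarily large unless PPAD is easy (Proposition~\ref{pr:hard}).
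\end{itemize}

Several tools are borrowed. The equivalence between linear thresholds and random pointers is due to Kempe, Kleinberg and Tardos \cite{KKT}. Its fully symmetric case is related to Daniels' formula \cite{Daniels}, and our covering argument comes from the theory of sandpiles \cite{Dhar}. Freezing the players along a path follows the idea of Weitz's recursion \cite{Weitz}. Set-valued iterations resemble bounding chains \cite{Huber}, which however use fresh randomness at every step. We also use the ideas of isolation \cite{BV}, dithered rounding \cite{GS} and splitting into small components \cite{Beck,Leung}.

\section{Problem definition and main assumptions}

Each player $\nu\in\I=\{1,\dots,N\}$ solves
\begin{equation}\label{eq:game}
\min_{x^\nu\in\Omega_\nu}\ \theta_\nu(x^\nu,x^{-\nu})-(b^\nu)^\top x^\nu ,
\end{equation}
where $\Omega_\nu\subseteq\R^{n_\nu}$ has at least two points and the minimum is always attained. The functions $\theta_\nu$ and the sets $\Omega_\nu$ are deterministic. The vectors $b^1,\dots,b^N$ are independent and random. Once drawn, they are part of the data of a game of complete information. An \emph{equilibrium} is a profile in which every $x^\nu$ solves \eqref{eq:game}. It is pure unless we say otherwise.

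We describe what is known about a strategy by a set that contains it. Section~\ref{sec:ass} verifies the following assumption for two concrete classes of games.

\begin{assumption}\label{as:enc}
Each player has a family of nonempty subsets of $\R^{n_\nu}$, called cells, with a largest member $B^0_\nu$ that meets $\Omega_\nu$. Each cell has a size $s(\cdot)\in[0,1]$, nondecreasing under inclusion. There are a nonnegative matrix $P=(p_{\nu\mu})$ and measurable maps $\Gamma_\nu$, assigning a cell $\Gamma_\nu(B;b^\nu)$ of player $\nu$ to every product of cells $B=\prod_\mu B_\mu$, such that:
\begin{enumerate}[(a)]
\item $B'\subseteq B$ implies $\Gamma_\nu(B';b^\nu)\subseteq\Gamma_\nu(B;b^\nu)$;
\item $\Gamma_\nu(B;b^\nu)$ contains every BR of $\nu$ to every feasible profile in $B$;
\item $\E\, s(\Gamma_\nu(B;b^\nu))\le\sum_\mu p_{\nu\mu}\,s(B_\mu)$ for every deterministic $B$. \hfill$\square$
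\end{enumerate}
\end{assumption}

Put $\Gamma(B)=\prod_\nu\Gamma_\nu(B;b^\nu)$ and $B^{t+1}=\Gamma(B^t)$. By (a), $B^0\supseteq B^1\supseteq\cdots$. Condition (c) cannot be applied to $B^t$, which depends on $b^\nu$. The next assumption describes the case in which a strategy is either known or completely unknown.

\begin{assumption}\label{as:two}
Every cell of player $\nu$ is either $B_\nu^0$, of size one, or one of finitely many singletons, of size zero. Every $b^\nu$ has a density. \hfill$\square$
\end{assumption}

When the row sums of $P$ are at most one, we define a \emph{random mapping} $\pi$. Independently for each $\nu\in\I$, let $\pi(\nu)=\mu$ with probability $p_{\nu\mu}$, and let $\pi(\nu)=\partial$ with the remaining probability. Put $\pi(\partial)=\partial$ and
$$
\C_t=\{\nu\in\I:\pi^t(\nu)\ne\partial\},\qquad \C=\bigcap_t\C_t .
$$
Thus $\C$ is the set of players whose orbit runs into a cycle of players. For $K\subseteq\I$, conditioning on the orbits of $K$ gives
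\begin{equation}\label{eq:orbit}
\Prob(K\subseteq\C)=\sum_{(D,g)}\ \prod_{\nu\in D}p_{\nu g(\nu)},
\end{equation}
where the sum is over the sets $D\subseteq\I$ and maps $g:D\to D$ such that $D$ is the union of the $g$-orbits of the points of $K$.

\section{Best-response methods}

We consider the method of \cite{FS}, which includes the Jacobi and Gauss--Seidel schemes.

\medskip\noindent\textbf{Algorithm 1.} Start from a feasible profile. At each iteration select some players, and replace the strategy of each of them by a BR to the current profile.

\medskip\noindent A \emph{round} ends when every player has been selected since the end of the previous round. We assume that there are infinitely many rounds. The starting point, the selections and the choices among BRs are arbitrary and may depend on $b$.

\begin{lemma}\label{le:track}
Under Assumption~\ref{as:enc}, a run of Algorithm~1 that starts in $B^0$ lies in $B^t$ from the end of round $t$ onwards. Every equilibrium in $B^0$ lies in all $B^t$. If $B^t$ is a single point, that point is an equilibrium. \hfill$\square$
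\end{lemma}
\textit{Proof.} While the profile lies in $B^t$, an update puts $x^\nu$ in $B_\nu^{t+1}\subseteq B_\nu^t$. The profile therefore stays in $B^t$, and lies in $B^{t+1}$ after one more round. An equilibrium gives a constant run. Finally, if $B^t=\{x\}$, then $x$ is feasible by the first claim and all BRs to $x$ lie in $B^{t+1}=\{x\}$. \hfill$\blacksquare$

\begin{theorem}\label{th:dom}
Suppose that Assumptions~\ref{as:enc} and~\ref{as:two} hold, and let $S_t=\{\nu:s(B^t_\nu)=1\}$ be the set of undecided players.
\begin{enumerate}[(i)]
\item If the spectral radius of $P$ is below one, then $\Prob(S_N=\emptyset)\ge\det(I-P)$.
\item If the row sums of $P$ are at most $\alpha\le1$, then $b$ and $\pi$ can be coupled so that $S_t\subseteq\C_t$ for all $t$. Moreover, $\Prob(S_t=\emptyset)\ge\det(I-P)-N\alpha^t$. \hfill$\square$
\end{enumerate}
\end{theorem}
\textit{Proof.} For $S\subseteq\I$ put $\ell_\nu(S)=\min\{1,\sum_{\mu\in S}p_{\nu\mu}\}$. Let $U_\nu$ be independent and uniform on $(0,1]$, and define the decreasing sets
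$$
T_0=\I,\qquad T_{t+1}=\{\nu:U_\nu\le\ell_\nu(T_t)\}.
$$
Given $T_0,\dots,T_t$, the players of $T_t$ remain in $T_{t+1}$ independently, with probabilities
\begin{equation}\label{eq:trans}
\ell_\nu(T_t)/\ell_\nu(T_{t-1}),
\end{equation}
where the denominator is $1$ for $t=0$.

We first construct sets $\widehat S_t\supseteq S_t$ with the same joint law as the $T_t$. The idea is to keep players undecided for longer than necessary, so that (c) becomes an equality. Let $\widehat B^0=B^0$ and $F_\nu^{-1}=\R^{n_\nu}$. Given the history $\widehat B^0\supseteq\dots\supseteq\widehat B^t$, let $\widehat S_t$ be the set of players undecided in $\widehat B^t$. For $\nu\in\widehat S_t$ consider
$$
E_\nu^t=\{b^\nu:s(\Gamma_\nu(\widehat B^t;b^\nu))=1\}.
$$
For a fixed history this is a deterministic set. It lies in $F_\nu^{t-1}$ by (a) and induction, and its probability is at most $\ell_\nu(\widehat S_t)$ by (c). The law of $b^\nu$ has no atoms, so we can choose a set $F^t_\nu$, depending only on the history, with
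$$
E_\nu^t\subseteq F_\nu^t\subseteq F_\nu^{t-1},\qquad \Prob(b^\nu\in F_\nu^t)=\ell_\nu(\widehat S_t).
$$
Put $\widehat B_\nu^{t+1}=B_\nu^0$ if $b^\nu\in F_\nu^t$. Otherwise let $\widehat B_\nu^{t+1}$ be the singleton $\Gamma_\nu(\widehat B^t;b^\nu)$. Players outside $\widehat S_t$ keep their singletons. By (a), $\Gamma(\widehat B^t)\subseteq\widehat B^{t+1}$. Hence $B^t\subseteq\widehat B^t$ and $S_t\subseteq\widehat S_t$.

There are finitely many histories of length $t$. The event that a given one occurs imposes a separate condition on each $b^\nu$, and for $\nu\in\widehat S_t$ that condition is exactly $b^\nu\in F_\nu^{t-1}$. Conditionally on the history, the players of $\widehat S_t$ therefore remain undecided independently, with probabilities $\ell_\nu(\widehat S_t)/\ell_\nu(\widehat S_{t-1})$. This is \eqref{eq:trans}.

(i) Let $\mathcal G$ be the set of $U\in(0,1]^N$ such that every nonempty $S\subseteq\I$ has a member $\nu$ with $U_\nu>(P\one_S)_\nu$. Since $T_{N+1}=T_N$, we have $T_N=\emptyset$ for $U\in\mathcal G$. It suffices to show that $\mathcal G$ has volume at least $\det(I-P)$.

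Fix $y\in\R^N$ and consider the vectors $z\in\Z^N$ with $(I-P)z\le y$. There is such a vector, namely $\lfloor-k(I-P)^{-1}\one\rfloor$ for large $k$. Since $(I-P)^{-1}\ge0$, they are all bounded above by $(I-P)^{-1}y$. Take a maximal one and put $r=y-(I-P)z\ge0$. For nonempty $S$, the inequality $(I-P)\one_S\le r$ fails by maximality, and it can fail only in a coordinate $\nu\in S$. So $1-r_\nu>(P\one_S)_\nu$ for some $\nu\in S$. Singletons $S$ give $r<\one$, and thus $\one-r\in\mathcal G$. The translates of $\one-\mathcal G$ by the lattice $(I-P)\Z^N$ therefore cover $\R^N$, which proves the volume bound.

(ii) We have $\C_0=\I$ and $\C_{t+1}=\{\nu:\pi(\nu)\in\C_t\}$. Given $\C_0,\dots,\C_t$ with $t\ge1$, the pointers of the players in $\C_t$ are independent and conditioned only on lying in $\C_{t-1}$. Hence the sets $\C_t$ also obey \eqref{eq:trans}, as observed in \cite{KKT}. This gives the coupling.

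Distinct cycles of $\pi$ are disjoint. By inclusion--exclusion, $\Prob(\C=\emptyset)$ is the sum, over families of disjoint cycles, of the product of their arc probabilities with one minus sign per cycle. This is the expansion of $\det(I-P)$. Finally, a player in $\C_t\setminus\C$ starts a path of $t$ arcs through distinct players, which has probability at most $\alpha^t$. \hfill$\blacksquare$

\medskip
For variables with a large range, a cell can shrink by many intermediate amounts. The comparison then holds for moments.

\begin{theorem}\label{th:mom}
Suppose that Assumption~\ref{as:enc} holds and that the row sums of $P$ are at most $\alpha\le1$. Then:
\begin{enumerate}[(i)]
\item $\E\,s(B_\nu^t)\le\Prob(\nu\in\C)+\alpha^t$ for all $\nu$ and $t$;
\item $\E\prod_{\nu\in K}s(B_\nu^N)\le\Prob(K\subseteq\C)$ for all $K\subseteq\I$;
\item $\E\exp\big(\lambda\sum_\nu s(B_\nu^N)\big)\le\E\exp(\lambda|\C|)$ for all $\lambda\ge0$. \hfill$\square$
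\end{enumerate}
\end{theorem}
\textit{Proof.} For $J\subseteq\I$, let $B^{J,t}$ be the iteration started at $B^0$ in which each $\nu\in J$ is held at $B_\nu^0$, while the other players apply $\Gamma_\nu$. By (a), $B^{J,t}$ decreases with $t$ and increases with $J$. It does not depend on $b^\nu$ for $\nu\in J$. Write $s_\mu^{J,t}=s(B_\mu^{J,t})$.

Let $\nu\in K\setminus J$ and $t\ge1$. Put $J'=J\cup\{\nu\}$ and $K_\mu=(K\setminus\{\nu\})\cup\{\mu\}$. We have
$$
B_\nu^{J,t}\subseteq\Gamma_\nu(B^{J',t-1};b^\nu),\qquad B^{J,t}\subseteq B^{J',t-1}.
$$
Since $B^{J',t-1}$ is independent of $b^\nu$, we may apply (c) conditionally on the other perturbations. Sizes are at most one, so a repeated factor can be dropped, and we obtain
\begin{equation}\label{eq:rec}
\E\prod_{k\in K}s_k^{J,t}\le\sum_\mu p_{\nu\mu}\,\E\prod_{k\in K_\mu}s_k^{J',t-1}.
\end{equation}

Let $\C^J$ be the set of players whose orbit meets $J$ or never reaches $\partial$. Then $J\subseteq\C^J$, $\C^\emptyset=\C$, and $\C^J$ does not depend on the pointers of $J$. We have $\nu\in\C^J$ if and only if $\pi(\nu)\in\C^{J'}$, and in that case $\C^J=\C^{J'}$. Therefore
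\begin{equation}\label{eq:rec2}
\Prob(K\subseteq\C^J)=\sum_\mu p_{\nu\mu}\,\Prob(K_\mu\subseteq\C^{J'}).
\end{equation}

(i) The bound $\E s_\nu^{J,t}\le\Prob(\nu\in\C^J)+\alpha^t$ is trivial if $t=0$ or $\nu\in J$. In general it follows by induction on $t$ from \eqref{eq:rec} and \eqref{eq:rec2} with $K=\{\nu\}$. Take $J=\emptyset$.

(ii) We claim that $\E\prod_{k\in K}s_k^{J,t}\le\Prob(K\subseteq\C^J)$ whenever $t\ge N-|J|$. This is trivial if $K\subseteq J$. In general it follows from the same two relations by downward induction on $|J|$. Again take $J=\emptyset$.

(iii) Use $e^{\lambda s}\le1+(e^\lambda-1)s$ for $s\in[0,1]$, expand the product over the players, and apply (ii) to each term. \hfill$\blacksquare$

\subsection{The size of the set $\C$}

\begin{proposition}\label{pr:C}
Let the row sums of $P$ be at most $\alpha<1$.
\begin{enumerate}[(i)]
\item $\Prob(\nu\in\C)\le p_{\max}/(1-\alpha)^2$, where $p_{\max}$ is the largest entry of $P$.
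\item If the column sums of $(I-P)^{-1}$ are at most $\chi$, and $\zeta=1+1/\chi$, then
$$
\E\exp\Big(\frac{|\C|}{2\chi^2}\Big)\le\exp\Big(\sum_{k\ge1}\frac{\zeta^k\operatorname{tr}P^k}{k}\Big).
$$
\item Let $H$ be a graph on $\I$ of degree at most $\Delta$. Suppose that $p_{\nu\mu}\le\beta/\Delta$ on its edges and $p_{\nu\mu}=0$ elsewhere. If $y\ge0$ and $24\beta(1+y)\le1/2$, then
$$
\sum_{K\ne\emptyset\text{ connected in }H}y^{|K|}\,\Prob(K\subseteq\C)\le N. \eqno\square
$$
\end{enumerate}
\end{proposition}
\textit{Proof.} (i) The orbit must visit $t+1$ distinct players, for some $t\ge0$, and then return to one of them. This has probability at most $\sum_t\alpha^t(t+1)p_{\max}$.

(ii) Put $\eta=1/\chi^2$ and $1+\varepsilon=e^{\eta/2}$. Then $\E(1+\varepsilon)^{|\C|}=\sum_K\varepsilon^{|K|}\Prob(K\subseteq\C)$. Expand this by \eqref{eq:orbit} and call the points of $K$ marked. Each term consists of disjoint cycles with a rooted tree at each of their vertices, in which every leaf other than the root is marked. An arc $\nu\to\mu$ has weight $p_{\nu\mu}$ and a mark has weight $\varepsilon$.

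We get an upper bound by allowing a player to occur in several places. The trees rooted at $\mu$ that have height less than $k$ and at least one mark then have total weight at most $h_\mu^k$, where
$$
h^0=0,\qquad 1+h_\mu^{k+1}=(1+\varepsilon)\prod_\nu(1+p_{\nu\mu}h_\nu^k).
$$
Let $v^\top=\one^\top(I-P)^{-1}$, so that $v\le\chi\one$ and $v^\top P=v^\top-\one^\top$. If $h^k\le\eta v$, then
$$
\log(1+h_\mu^{k+1})\le\tfrac\eta2+\eta(v_\mu-1)\le\eta v_\mu-\tfrac12(\eta v_\mu)^2\le\log(1+\eta v_\mu).
$$
By induction $h^k\le\eta v$ for all $k$. Each vertex of a cycle therefore contributes a factor of at most $1+\eta\chi=\zeta$. The sum over families of cycles is at most the exponential of the sum over single cycles. The cycles of length $k$ have total weight at most $\operatorname{tr}(P^k)/k$.

(iii) If $K$ is connected, so is the set $D$ in every nonzero term of \eqref{eq:orbit}. We count the pairs $(D,g)$ in which $D$ is connected, $|D|=m$, and $g:D\to D$ follows edges of $H$. Delete one arc from each cycle of $g$, and extend the remaining forest to a spanning tree of $D$.

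There are at most $N(4\Delta)^{m-1}$ such trees, as one sees from a depth-first traversal. There are at most $2^{m-1}$ forests in each tree. In a component of the forest with $j$ vertices, the deleted arc can be chosen in at most $j^2\le3^j$ ways, and it determines the direction of all other arcs. So there are at most $N(24\Delta)^m$ pairs. Summing over $K\subseteq D$ gives a factor of at most $(1+y)^m$. The total is at most $N\sum_{m\ge1}(24\beta(1+y))^m\le N$. \hfill$\blacksquare$

\section{Discussion on Assumptions~\ref{as:enc} and~\ref{as:two}}\label{sec:ass}

\subsection{Integer programs with arbitrary costs and constraints}

Let $\Omega_\nu\subseteq\{0,\dots,M_\nu\}^{n_\nu}$ and let $\theta_\nu$ be arbitrary. Suppose that the components of $b^\nu$ are independent, with densities at most $\phi_\nu$. For $\mu\ne\nu$, let $\kappa_{\nu\mu}$ be the largest amount by which a change of $x^\mu$ alone can alter a difference $\theta_\nu(z,x^{-\nu})-\theta_\nu(z',x^{-\nu})$ with $z,z'\in\Omega_\nu$. Put $\kappa_{\nu\nu}=0$ and
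\begin{equation}\label{eq:Pip}
p_{\nu\mu}=\phi_\nu\,n_\nu M_\nu\,\kappa_{\nu\mu}.
\end{equation}

\begin{theorem}\label{th:ip}
In this setting Assumptions~\ref{as:enc} and~\ref{as:two} hold with $B_\nu^0=\Omega_\nu$ and the matrix \eqref{eq:Pip}. If its spectral radius is below one, then with probability at least $\det(I-P)$ the game has exactly one equilibrium, and every run of Algorithm~1 reaches it within $N$ rounds. If its row sums are at most $\alpha<1$, the same holds within $t$ rounds with probability at least $\det(I-P)-N\alpha^t$. \hfill$\square$
\end{theorem}
\textit{Proof.} Let $\Gamma_\nu(B;b^\nu)=\{z\}$ if $z$ is the unique BR to every profile in $B$, and let it be $\Omega_\nu$ otherwise. Conditions (a) and (b) are clear.

For (c), let $S$ be the set of players undecided in $B$ and put $\delta=\sum_{\mu\in S}\kappa_{\nu\mu}$. Fix a coordinate $k$ and all components of $b^\nu$ except $b_k^\nu$. For each value $i$ taken by $z_k$ on $\Omega_\nu$, let $m_i(x)$ be the least cost of a strategy with $z_k=i$ against $x^{-\nu}$, omitting the term $-b_k^\nu z_k$. As $x$ ranges over $B$, each difference $m_i(x)-m_{i'}(x)$ varies by at most $\delta$. The same is then true of
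$$
\tau_j(x)=\min_{i\ge j}\ \max_{i'<j}\ \frac{m_i(x)-m_{i'}(x)}{i-i'},
$$
defined for the at most $M_\nu$ integers $j$ for which both index sets are nonempty.

All BRs have $z_k\ge j$ if $b_k^\nu>\tau_j(x)$, and all have $z_k<j$ if $b_k^\nu<\tau_j(x)$. Hence all BRs to all profiles in $B$ have the same $k$-th coordinate, unless $b_k^\nu$ lies in one of at most $M_\nu$ intervals of length $\delta$. A union bound over $k$ gives (c). The conclusions follow from Lemma~\ref{le:track} and Theorem~\ref{th:dom}. \hfill$\blacksquare$

\begin{example}\label{ex:sharp}
Let $\Omega_\nu=\{0,1\}$ and $\theta_\nu=\frac12(x^\nu)^2-x^\nu\sum_\mu a_{\nu\mu}x^\mu$, where $A=(a_{\nu\mu})\ge0$ has zero diagonal and row sums at most one. Let $b^\nu$ be uniform on $[-\frac12,\frac12]$, so that $P=A$.

Put $U_\nu=\frac12-b^\nu$. Player $\nu$ prefers $1$ exactly when $U_\nu<\sum_\mu a_{\nu\mu}x^\mu$. Almost surely, $S_t$ equals the set $T_t$ from the proof of Theorem~\ref{th:dom}, the smallest equilibrium is $0$, and the largest is $\one_{T_N}$. So $S_t$ has exactly the law of $\C_t$, and the equilibrium is unique with probability exactly $\det(I-A)$.

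For $a_{\nu\mu}=\alpha/(N-1)$ this probability tends to $(1-\alpha)e^\alpha$. At $\alpha=1$, both $0$ and $\one$ are equilibria and all $N$ players stay undecided. \hfill$\square$
\end{example}

\subsection{Games with a contractive relaxation}

The matrix \eqref{eq:Pip} grows with the ranges of the variables. Contraction removes this dependence.

\begin{assumption}\label{as:con}
Each player has one variable, in a closed interval $X_\nu$, and $X=\prod_\nu X_\nu$. A continuous player has $\Omega_\nu=X_\nu$. An integer player has $\Omega_\nu=X_\nu\cap\Z$, and the finite endpoints of $X_\nu$ are integers. The costs are twice continuously differentiable and satisfy, on $X$,
$$
\partial^2_{\nu\nu}\theta_\nu\ge\sigma_\nu>0,\qquad |\partial^2_{\nu\mu}\theta_\nu|\le\sigma_\nu a_{\nu\mu}\quad(\mu\ne\nu).
$$
With $a_{\nu\nu}=0$, the matrix $A$ satisfies $Ad\le\alpha d$ for some $\alpha\in(0,1)$ and some vector $d\ge\one$. For integer players $b^\nu$ is uniform on $[-\sigma_\nu/2,\sigma_\nu/2]$, and for continuous players $b^\nu=0$. \hfill$\square$
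\end{assumption}

The condition on $A$ is the weighted diagonal dominance of \cite[Prop.~2]{FS}. It makes the relaxed BR map a contraction of modulus $\alpha$ in a weighted maximum norm. Let $\bar x$ be its fixed point for $b=0$. The noise moves a relaxed BR by at most $1/2$, which is the scale of the rounding error. A player with several variables, a separable cost and box constraints can be split into scalar players.

For a compact box $B\subseteq X$ with center $c$ and side lengths $w_\mu$, put $r_\nu=\frac12\sigma_\nu\sum_\mu a_{\nu\mu}w_\mu$. Let $R_\nu(c;u)$ be the set of minimizers of $\theta_\nu(z,c^{-\nu})-uz$ over $z\in\Omega_\nu$, and define
\begin{equation}\label{eq:Gamma}
\Gamma_\nu(B;b^\nu)=\big[\min R_\nu(c;b^\nu-r_\nu),\ \max R_\nu(c;b^\nu+r_\nu)\big].
\end{equation}
Evaluating \eqref{eq:Gamma} takes two scalar BR computations. Put
$$
W_\nu=\frac{4d_\nu}{1-\alpha},\qquad p_{\nu\mu}=\frac{a_{\nu\mu}d_\mu}{d_\nu},\qquad t_0(\gamma)=\Big\lceil\frac{\log(4\gamma)}{1-\alpha}\Big\rceil,
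$$
and let $B(\gamma)=\{x\in X:|x^\nu-\bar x^\nu|\le\gamma W_\nu/2\text{ for all }\nu\}$. The row sums of $P$ are at most $\alpha$.

\begin{proposition}\label{pr:lat}
Under Assumption~\ref{as:con}, the maps \eqref{eq:Gamma} are monotone on the compact boxes in $X$. The interval $\Gamma_\nu(B;b^\nu)$ contains all BRs to all points of $B$, and
\begin{equation}\label{eq:shrink}
\Gamma(B(\gamma))\subseteq B\big(\alpha\gamma+\tfrac34(1-\alpha)\big).
\end{equation}
Assumption~\ref{as:enc} holds with $B^0=B(1)$, the compact subintervals of $B_\nu^0$ as cells, and size equal to length divided by $W_\nu$. \hfill$\square$
\end{proposition}
\textit{Proof.} Let $B'\subseteq B$ have center $c'$, side lengths $w'$ and radii $r'$. Then $|c'^\mu-c^\mu|\le(w_\mu-w_\mu')/2$, so
$$
|\partial_\nu\theta_\nu(z,c'^{-\nu})-\partial_\nu\theta_\nu(z,c^{-\nu})|\le r_\nu-r_\nu'\qquad(z\in X_\nu).
$$
Raising the derivative of an objective cannot raise its smallest or its largest minimizer. Hence $\Gamma_\nu(B';b^\nu)\subseteq\Gamma_\nu(B;b^\nu)$. Taking a single point for $B'$ gives the claim about BRs.

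For $B=B(\gamma)$ we have $|c^\mu-\bar x^\mu|+w_\mu/2\le\gamma W_\mu/2$. The derivatives of the two objectives in \eqref{eq:Gamma} therefore differ from $\partial_\nu\theta_\nu(\cdot,\bar x^{-\nu})$ by at most $\sigma_\nu(1+\alpha\gamma W_\nu)/2$. Their minimizers over $X_\nu$ are within $(1+\alpha\gamma W_\nu)/2$ of $\bar x^\nu$. By convexity, integrality adds at most $1$. Since $3\le\frac34(1-\alpha)W_\nu$, we obtain \eqref{eq:shrink}. In particular $\Gamma(B^0)\subseteq B^0$.

It remains to prove (c), that is, that the expected length of \eqref{eq:Gamma} is at most $2r_\nu/\sigma_\nu$. For a continuous player this follows from strong convexity. For an integer player, consider the increments
$$
\tau_k=\theta_\nu(k,c^{-\nu})-\theta_\nu(k-1,c^{-\nu}),\qquad k-1,\,k\in\Omega_\nu ,
$$
which satisfy $\tau_{k+1}-\tau_k\ge\sigma_\nu$. The length of \eqref{eq:Gamma} is the number of $k$ with $|\tau_k-b^\nu|\le r_\nu$. Its expectation is
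$$
\frac1{\sigma_\nu}\int_{-r_\nu}^{r_\nu}\#\{k:\tau_k-u\in[-\sigma_\nu/2,\sigma_\nu/2)\}\,du\le\frac{2r_\nu}{\sigma_\nu}. \eqno\blacksquare
$$

\begin{theorem}\label{th:lat}
Suppose that Assumption~\ref{as:con} holds, and let $w_\nu^t$ be the length of $B_\nu^t$.
\begin{enumerate}[(i)]
\item All equilibria lie in every $B^t$. A run of Algorithm~1 that starts in $B(\gamma)$, $\gamma\ge1$, lies in $B^t$ after $t_0(\gamma)+t$ rounds.
\item For all $\nu$ and $t$,
$$
\E\,w_\nu^t\le W_\nu\big(\Prob(\nu\in\C)+\alpha^t\big)\le W_\nu\Big(\frac{p_{\max}}{(1-\alpha)^2}+\alpha^t\Big).
$$
\item Let $t\ge1$. Except with probability at most the sum of $\E\,w_\nu^t$ over the integer players, the game has exactly one equilibrium and every run converges to it. The integer components are then exact after $t_0(\gamma)+t$ rounds.
\item If all players are integer, $d=\one$ and $\alpha<1/5$, then with probability at least $\det\big(I-\frac4{1-\alpha}A\big)$ the equilibrium is unique and every run reaches it. \hfill$\square$
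\end{enumerate}
\end{theorem}
\textit{Proof.} (i) By \eqref{eq:shrink} and the argument of Lemma~\ref{le:track}, after $k$ rounds the run stays in $B(\alpha^k\gamma+\frac34)$. This box lies in $B^0$ for $k=t_0(\gamma)$. Now apply Lemma~\ref{le:track}. An equilibrium gives a constant run.

(ii) Combine Proposition~\ref{pr:lat}, Theorem~\ref{th:mom}(i) and Proposition~\ref{pr:C}(i).

(iii) For an integer player and $t\ge1$, the length $w_\nu^t$ is an integer. So, except with the stated probability, all these lengths vanish and the integer components are constant on $B^t$. The continuous players then iterate a contraction in a weighted maximum norm, and converge to its unique fixed point \cite[Thm.~2]{FS}. The limit lies in $B^t$, so the integer players are also best responding there. Every equilibrium has the same integer part, and hence the same continuous part.

(iv) Replace $\Gamma_\nu(B;b^\nu)$ by $B_\nu^0$ whenever it is not a singleton. The probability of this is at most the expected length of \eqref{eq:Gamma}. The new maps therefore satisfy Assumptions~\ref{as:enc} and~\ref{as:two} with the matrix $\frac4{1-\alpha}A$, whose row sums are below one. Apply Theorem~\ref{th:dom}(i) and part (i). \hfill$\blacksquare$

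\medskip
The worst-case region of \cite{FS} does not shrink when a fixed total influence is spread over more players. By (ii), the perturbed region does. The next example shows that the bound $\det(I-P)$ does not hold under Assumption~\ref{as:con} alone.

\begin{example}
Let $x^1\in\Z$, $x^2\in\R$ and $\theta_\nu=\frac12(x^\nu)^2-ax^1x^2$, with $\frac12\le a^2<1$. The equilibria are given by $x^2=ax^1$ and $|(1-a^2)x^1-b^1|\le\frac12$. There are at least two for every $b^1$, although $\det(I-P)=1-a^2>0$. \hfill$\square$
\end{example}

\section{Practical usage: computing equilibria exactly}

Throughout this section Assumption~\ref{as:con} holds with $d=\one$, and the intervals $X_\nu$ have length at most $M$, where $M\ge1$. We count an arithmetic operation, a comparison, or a computation of $R_\nu(c;u)$ as one operation. For quadratic costs the last of these is a rounding followed by a projection.

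\medskip\noindent\textbf{Algorithm 2.} Start from the box $X$ and apply \eqref{eq:Gamma} $t_0(M)+N$ times. Call the result $B^*$ and its side lengths $w_\nu^*$. Then enumerate the integer assignments in $B^*$.

\medskip\noindent
The algorithm does not use $\bar x$. Since $X\subseteq B(M)$, Proposition~\ref{pr:lat} shows that $\Gamma(B^*)\subseteq B^*\subseteq B^N$ and that $B^*$ contains every equilibrium. If there are continuous players, each integer assignment leaves one contractive continuous NEP to be solved and checked. For purely integer games we use the following lemma. Call $\nu$ and $\mu$ neighbors if $a_{\nu\mu}+a_{\mu\nu}>0$.

\begin{lemma}\label{le:enum}
Let all players be integer, and let $K_1,\dots,K_m$ be the connected components of the set $\{\nu:w_\nu^*>0\}$. Given $B^*$, a number of operations at most
$$
\operatorname{poly}(N)\Big(1+\sum_{j=1}^m\prod_{\nu\in K_j}(1+2w_\nu^*)\Big)
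$$
suffices to write the set of equilibria as a product of explicit lists, one for each $K_j$, with all other players fixed. If the costs are quadratic, it almost surely also suffices to compute an exact mixed equilibrium. \hfill$\square$
\end{lemma}
\textit{Proof.} A player with $w_\nu^*=0$ is best responding at every point of $B^*$. The BR of any other player depends only on its own component and on fixed players. So the pure equilibria can be enumerated one component at a time.

For quadratic costs, the BRs to mixed opponents are the BRs to their means. The game restricted to $B^*$ is finite and has a mixed equilibrium. This is also an equilibrium of the full game, because $\Gamma(B^*)\subseteq B^*$. By strict convexity, each player uses one integer or two consecutive integers, which gives $1+2w_\nu^*$ possible supports.

For a choice of supports in $K_j$, the indifference conditions of the mixing players form a square linear system in their means. Its right-hand side is the vector of their perturbations plus a constant. Only finitely many such systems arise from the game, so almost surely none of the singular ones is solvable. It is therefore enough to solve the nonsingular systems and to check the supports and the BR conditions. \hfill$\blacksquare$

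\subsection{Large games, up to the contraction threshold}

\begin{theorem}\label{th:dense}
In the setting of this section, let $\alpha<1$ be arbitrary and suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $a_{\nu\mu}\le L/N$ for all $\nu,\mu$; in this case put $\chi=(2+L)/(1-\alpha)$;
\item the column sums of $A$ are at most $\alpha$ and $\sum_{\nu,\mu}a_{\nu\mu}^2\le L$; in this case put $\chi=2/(1-\alpha)$.
\end{enumerate}
Let $Z=\prod(1+2w_\nu^*)$, with the product taken over the integer players, and let $\varepsilon=(1-\alpha)/(16\chi^2)$. Then $B^*$ contains at most $Z$ integer assignments, and
\begin{equation}\label{eq:Z}
\E\,Z^\varepsilon\le\exp\Big(\frac{3L}{1-\alpha}\Big).
\end{equation}
If all players are integer, then for every $\delta\in(0,1)$, with probability at least $1-\delta$, all equilibria are listed within
$$
\operatorname{poly}\Big(N,\log M,\frac1{1-\alpha}\Big)\cdot\big(e^{3L/(1-\alpha)}/\delta\big)^{1/\varepsilon}
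$$
operations. For quadratic costs an exact mixed equilibrium is found within the same bound. \hfill$\square$
\end{theorem}
\textit{Proof.} Here $P=A$. In case (a), the column sums of $A^k$ and the trace of $A^k$ are at most $L\alpha^{k-1}$ for $k\ge1$. In case (b), the column sums of $A^k$ are at most $\alpha^k$. Moreover $\|A\|_2\le\alpha$, so $\operatorname{tr}A^k\le L\alpha^{k-2}$ for $k\ge2$, while $\operatorname{tr}A=0$. In both cases $\chi$ bounds the column sums of $(I-A)^{-1}$.

Since $\chi\ge2/(1-\alpha)$, the number $\zeta=1+1/\chi$ satisfies $\zeta\le3/2$ and $1-\zeta\alpha\ge(1-\alpha)/2$. The series in Proposition~\ref{pr:C}(ii) is at most $L\zeta/(1-\zeta\alpha)$ in case (a), and at most $L\zeta^2/(2(1-\zeta\alpha))$ in case (b). Both bounds are at most $3L/(1-\alpha)$. Finally, $1+2w\le e^{2w}$ and $w_\nu^*\le4s(B_\nu^N)/(1-\alpha)$, so
$$
Z^\varepsilon\le\exp\Big(\frac1{2\chi^2}\sum_\nu s(B_\nu^N)\Big).
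$$
Theorem~\ref{th:mom}(iii) now gives \eqref{eq:Z}. The operation count follows from Markov's inequality and Lemma~\ref{le:enum}. \hfill$\blacksquare$

\medskip
The bound \eqref{eq:Z} involves neither $N$ nor $M$. For fixed $\alpha$ the running time is smoothed polynomial in the sense of \cite{BV} when $L$ is fixed in case (a), or when $L=O(\log N)$ in case (b). The exponent $1/\varepsilon$ deteriorates as $\alpha\to1$, and we do not claim polynomial expected time here. The threshold for \eqref{eq:Z} is sharp: in Example~\ref{ex:sharp} with $\alpha=1$, condition (a) holds with $L=2$, but every box containing the equilibria has $2^N$ integer points.

\subsection{Networks of arbitrary degree}

\begin{theorem}\label{th:deg}
In the setting of this section, let all players be integer. Suppose that each has at most $\Delta$ neighbors and that $a_{\nu\mu}\le1/(800\Delta)$ for all $\nu,\mu$. Then the set of all equilibria, in the product form of Lemma~\ref{le:enum}, is computed in an expected number of operations polynomial in $N$ and $\log M$. The polynomial does not depend on $\Delta$. In particular, existence is decided and the equilibria are counted. If the costs are quadratic, an exact mixed equilibrium is computed within the same bound. \hfill$\square$
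\end{theorem}
\textit{Proof.} We may take $\alpha=1/800$, so that $w_\nu^*\le5s(B_\nu^N)$. For $w_\nu^*\ge1$ we have $1+2w_\nu^*\le3w_\nu^*$. By Theorem~\ref{th:mom}(ii),
$$
\E\sum_j\prod_{\nu\in K_j}(1+2w_\nu^*)\le\sum_{K\ne\emptyset\text{ connected}}15^{|K|}\,\Prob(K\subseteq\C).
$$
Since $24\cdot16/800<1/2$, Proposition~\ref{pr:C}(iii) bounds the right-hand side by $N$. Apply Lemma~\ref{le:enum}. \hfill$\blacksquare$

\medskip
We have not optimized the constant $800$. The last result shows that the noise is needed, and that for mixed equilibria some such constant is needed as well. It uses a theorem of Rubinstein \cite{Rub}: for an absolute constant $\varepsilon_0>0$, finding an $\varepsilon_0$-approximate Nash equilibrium of a polymatrix game with two actions, degree three and payoffs in $[0,1]$ is PPAD-hard.

\begin{proposition}\label{pr:hard}
Consider quadratic games with binary variables and $\sigma_\nu=1$.
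\begin{enumerate}[(i)]
\item For $b=0$, deciding whether an equilibrium exists is NP-hard, and computing a mixed equilibrium is PPAD-hard. This remains true under the conditions on $A$ of Theorem~\ref{th:dense}, for any fixed $\alpha,L>0$, and under those of Theorem~\ref{th:deg}.
\item For $\Delta=3$ and $a_{\nu\mu}\le2/\varepsilon_0$, it is PPAD-hard to compute a mixed equilibrium for even one vector $b\in[-\frac12,\frac12]^N$. \hfill$\square$
\end{enumerate}
\end{proposition}
\textit{Proof.} Up to terms that do not affect BRs, a two-action polymatrix game has costs $x^\nu(q_\nu+\sum_{\mu\ne\nu}q_{\nu\mu}x^\mu)$. Multiply them by $\lambda>0$ and add $\frac12((x^\nu)^2-x^\nu)$, which vanishes on $\{0,1\}$. The equilibria do not change, while $\sigma_\nu=1$ and $a_{\nu\mu}=\lambda|q_{\nu\mu}|$.

(i) A small $\lambda$ meets all the conditions on $A$, so PPAD-hardness follows from \cite{Rub}. For NP-hardness, take a 3-SAT formula. Represent each variable by two players who copy each other, where $x$ copies $x'$ if its cost is $x(\frac12-x')$. For each clause add a player $y$ and a player $y'$ who copies $y$. Give $y$ the cost $y(y'+k-\frac12)$, where $k$ is the number of true literals in the clause. If $k\ge1$, then $y=y'=0$ is stable. If $k=0$, an equilibrium would need both $y=1-y'$ and $y'=y$. So an equilibrium exists exactly when the formula is satisfiable.

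(ii) Payoffs in $[0,1]$ give $|q_{\nu\mu}|\le2$. Take $\lambda=1/\varepsilon_0$. The perturbation changes the cost difference between the two actions by at most $\varepsilon_0/2$ in the original units. An exact equilibrium of the perturbed game is therefore an $\varepsilon_0$-approximate equilibrium of the original game. \hfill$\blacksquare$

\section{Conclusion}

After a random perturbation of the linear costs, the uncertainty left by BR algorithms is controlled by the cycles of a random mapping. For bounded integer programs this gives a sharp determinantal bound on the probability of exact convergence. For the scalar, diagonally dominant class of \cite{FS}, it makes exact enumeration efficient in two regimes: large games with any contraction modulus below one, and networks of degree $\Delta$ whose influences are at most a small constant times $1/\Delta$.

Some questions remain open. The results that reach $\alpha=1$ need scalar or separable players and noise of one lattice unit. For non-separable integer blocks we have only Theorem~\ref{th:ip}, whose matrix depends on the dimensions and ranges. We also do not know whether a mixed equilibrium can be found in smoothed polynomial time on every network with $\alpha<1$.

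\begin{thebibliography}{99}
\bibitem{Beck} J. Beck, An algorithmic approach to the Lov\'asz local lemma I. Random Structures Algorithms 2 (1991).
\bibitem{BV} R. Beier, B. V\"ocking, Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35 (2006).
\bibitem{BKM} S. Boodaghians, R. Kulkarni, R. Mehta, Smoothed efficient algorithms and reductions for network coordination games. arXiv:1809.02280.
\bibitem{CDT} X. Chen, X. Deng, S.-H. Teng, Settling the complexity of computing two-player Nash equilibria. J. ACM 56 (2009).
\bibitem{Daniels} H. E. Daniels, The statistical theory of the strength of bundles of threads I. Proc. Roy. Soc. London A 183 (1945).
\bibitem{Dhar} D. Dhar, Self-organized critical state of sandpile automaton models. Phys. Rev. Lett. 64 (1990).
\bibitem{DS} G. Dragotto, R. Scatamacchia, The zero regrets algorithm: optimizing over pure Nash equilibria via integer programming. INFORMS J. Comput. 35 (2023).
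\bibitem{FS} F. Fabiani, S. Sagratella, Best-response algorithms for a class of monotone Nash equilibrium problems with mixed-integer variables. arXiv:2310.09885.
\bibitem{GS} R. M. Gray, T. G. Stockham, Dithered quantizers. IEEE Trans. Inform. Theory 39 (1993).
\bibitem{Huber} M. Huber, Perfect sampling using bounding chains. Ann. Appl. Probab. 14 (2004).
\bibitem{KKT} D. Kempe, J. Kleinberg, \'E. Tardos, Maximizing the spread of influence through a social network. Proc. KDD (2003).
\bibitem{Leung} M. P. Leung, Equilibrium computation in discrete network games. Quantitative Economics 11 (2020), 1325--1347.
\bibitem{Menzel} K. Menzel, Inference for games with many players. Rev. Econom. Stud. 83 (2016).
\bibitem{Rub} A. Rubinstein, Inapproximability of Nash equilibrium. SIAM J. Comput. 47 (2018).
\bibitem{Sag16} S. Sagratella, Computing all solutions of Nash equilibrium problems with discrete strategy sets. SIAM J. Optim. 26 (2016).
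\bibitem{Sag17} S. Sagratella, Algorithms for generalized potential games with mixed-integer variables. Comput. Optim. Appl. 68 (2017).
\bibitem{San} S. Sankaranarayanan, Best-response algorithms for lattice convex-quadratic simultaneous games. arXiv:2405.07119.
\bibitem{SS} S. Schwarze, O. Stein, A branch-and-prune algorithm for discrete Nash equilibrium problems. Comput. Optim. Appl. 86 (2023).
\bibitem{ST} D. A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51 (2004).
\bibitem{Weitz} D. Weitz, Counting independent sets up to the tree threshold. Proc. STOC (2006).
\end{thebibliography}

\end{document}
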